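# Conditional Densities in a Gaussian RKHS and Hypoellipticity of the Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for kernel-based conditional density estimators are often proved by assuming that $f(z|x)$, as a function of $x$, lies in the reproducing kernel Hilbert space (RKHS) of the kernel. We ask when *any* conditional density has this property for the Gaussian kernel. If the covariates have semialgebraic support, one exists exactly when the complexified support satisfies Hörmander's condition for hypoellipticity. The assumption can therefore hold on an ellipsoid or a torus, yet it fails on certain ovals arbitrarily close to a circle. When it fails on a variety, we find the exact order at which the required norm grows with the sample size. For an arbitrary compact support, we show that the required norm stays bounded as the bandwidth increases if and only if the support lies on an elliptic hypersurface. Finally, we show that the spectral series estimator is minimax optimal on varieties under a weaker assumption that is never vacuous.

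## 1 Introduction

The spectral series method of Izbicki and Lee (2016) estimates a conditional density $f(z|x)$ by expanding it in the eigenfunctions of a kernel operator. It is designed for covariates on a low-dimensional subset of $\mathbb R^d$, and it is implemented with a Gaussian kernel. Its fixed-kernel guarantee (Theorem 1 of their appendix) rests on their Assumption 5′, which places $f(z|\cdot)$ in the RKHS for every $z$. Since a density integrates to one, this also places the constant function in the RKHS.

Several authors have studied when that is possible. The Gaussian RKHS on a set with nonempty interior contains no nonzero constant (Steinwart et al., 2006) and no nonzero polynomial (Minh, 2010). Sun and Zhou (2008), Dette and Zhigljavsky (2021) and Karvonen (2026) treat wider classes of kernels, on sets that have interior points or are unbounded. Klebanov et al. (2020) discuss the consequences for conditional mean embeddings. On the line, Xu and Stein (2017) show that interpolating a constant at $n$ equispaced points takes a squared norm of order $\sqrt n$. On a sphere, in contrast, the constant is an eigenfunction and does lie in the RKHS (Minh et al., 2006). We know of no criterion for compact sets without interior, which are the supports that motivate spectral series.

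We address three questions. (i) On which supports can a conditional density satisfy the assumption? (ii) When none can, how quickly does the failure appear in a sample? (iii) Does the estimator suffer? The first two answers depend on the *complex* solutions of the equations that define the support, arbitrarily far from the data. The third answer is no.

Sec. 2 sets up the problem, Sec. 3 states the results, and Sec. 4 gives examples. Sec. 5 concludes. The proofs are in the appendix.

## 2 Methodology

Let $(Z_k,X_k)$, $k\le n$, be i.i.d., where $Z_k\in[0,1]$ and $X_k$ has a distribution $P$ with compact support $\mathcal X\subset\mathbb R^d$. Unless stated otherwise, $K(x,x')=\exp(-|x-x'|^2/4\epsilon)$ with $\epsilon$ fixed. Let $\mathcal H$ be its RKHS on $\mathbb R^d$, with norm $\|\cdot\|$. The RKHS $\mathcal H_K$ on $\mathcal X$ consists of the restrictions, each with the smallest norm of an extension. We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\|\cdot\|_n$ for its empirical version.

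**The estimator.** Let $G=[K(X_k,X_l)]$ have eigenvalues $n\hat\lambda_1\ge n\hat\lambda_2\ge\dots$. Let $\hat\psi_j$ be the Nyström extensions of its eigenvectors, with $\|\hat\psi_j\|_n=1$. Let $(\phi_i)$ be the Fourier basis of $[0,1]$, with $\phi_1\equiv1$. The spectral series estimator is
$$\hat f_{I,J}(z|x)=\sum_{i\le I}\sum_{j\le J}\hat\beta_{i,j}\phi_i(z)\hat\psi_j(x),\qquad \hat\beta_{i,j}=\frac1n\sum_k\phi_i(Z_k)\hat\psi_j(X_k).$$
The loss is $L(\hat f,f)=\iint(\hat f-f)^2\,dP\,dz$.

**The smallest possible radius.** Assumption 5′ of Izbicki and Lee, with radius $c_K$, is the condition
$$\|f(z|\cdot)\|\le c_z\ \text{ for all }z,\qquad \int_0^1c_z^2\,dz\le c_K<\infty.\tag{S}$$
For points $x_k\in\mathcal X$ and real $a_k$, it gives
$$\Big(\sum_ka_k\Big)^2=\Big(\int_0^1\sum_ka_kf(z|x_k)\,dz\Big)^2\le c_K\sum_{k,l}a_ka_lK(x_k,x_l).\tag{1}$$
These inequalities say precisely that $1\in\mathcal H_K$ with squared norm at most $c_K$. In that case the uniform density satisfies (S). Hence some conditional density satisfies (S) if and only if
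$$c_K\ge c_*:=\inf\{\|g\|^2:\ g\in\mathcal H,\ g=1\text{ on }\mathcal X\}.$$
Requiring $g=1$ only at the sample points gives the statistic
$$\hat c_n=\mathbf 1^\top G^{-1}\mathbf 1=\sum_{j\le n}\hat\beta_{1,j}^2/\hat\lambda_j\le c_*.$$

**The complexified support.** Let $V\subset\mathbb C^d$ be the set of common complex zeros of all polynomials that vanish on $\mathcal X$. Write $\zeta=x+\mathrm iy$ for points of $\mathbb C^d$, and put $D(x)=\operatorname{dist}(x,V)$ for real $x$. We call $V$ *hypoelliptic* if
$$|\operatorname{Im}\zeta|\to\infty\quad\text{as }|\zeta|\to\infty\text{ in }V,$$
or equivalently if $D(x)\to\infty$ as $|x|\to\infty$. For $V=\{Q=0\}$, Hörmander (1955) showed that this holds exactly when all solutions of $Q(-\mathrm i\partial)u=0$ are smooth. A nonconstant real polynomial is *elliptic* if its top-degree part has no real zero except the origin. If such a polynomial vanishes on $\mathcal X$, then $D(x)\ge c|x|-C$ for some $c,C>0$, so $V$ is hypoelliptic.

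## 3 Theory

We begin with question (i).

**Assumption 1.** $\mathcal X$ is semialgebraic, that is, a finite union of sets defined by polynomial equations and inequalities.

This allows boundaries, singularities and pieces of different dimensions.

**Theorem 1.** *Let Assumption 1 hold. Let $K$ be Gaussian with any bandwidth. More generally, let $K(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}\sigma(\xi)\,d\xi$, where $\sigma\ge0$ is even, is bounded away from zero near the origin, and has all exponential moments. The following are equivalent:*

*(a) some conditional density satisfies (S) for some $c_K$;*

*(b) $\mathcal H_K$ contains the constants;*

*(c) $\mathcal H_K$ contains all polynomials;*

*(d) $V$ is hypoelliptic.*

To see why differential equations enter, suppose $Q=0$ on $\mathcal X$. Then $u(\xi)=\sum_ka_ke^{\mathrm ix_k\cdot\xi}$ solves $Q(-\mathrm i\partial)u=0$, and (1) becomes the regularity estimate $|u(0)|^2\le c_K\int|u|^2\sigma$.

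For question (ii) we return to the Gaussian kernel.

**Assumption 2.** $V$ is irreducible of dimension $p\ge1$, $\mathcal X$ contains no singular point of $V$, and $P$ has a bounded density with respect to $p$-dimensional Hausdorff measure.

The case $p=d$ covers every compactly supported distribution with a bounded Lebesgue density. We measure how much of $V$ lies near the real space by
$$N_T(R)=\operatorname{vol}\{x\in\mathbb R^d:\ |x|\le R,\ D(x)\le T\}.$$

**Theorem 2.** *Under Assumption 2, there are a rational $\kappa\ge0$ and an integer $\ell\ge0$ such that, for each sufficiently large $T$,*
$$N_T(R)\asymp v(R):=R^\kappa(\log R)^\ell\qquad(R\to\infty).$$
*If $V$ is hypoelliptic, then $v\equiv1$. Otherwise $R\lesssim v(R)\lesssim R^p$. Moreover, almost surely for all large $n$,*
$$\hat c_n\asymp v\big(n^{1/(2p)}\big),\tag{2}$$
*with nonrandom constants, and as $\delta\to0$,*
$$\inf\{\|g\|^2:\|g-1\|_P\le\delta\}\asymp v\left(\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\right).\tag{3}$$

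Thus $\hat c_n$ is either bounded or grows at a rate between $n^{1/(2p)}$ and $n^{1/2}$. The rate depends only on $V$, and not on the bandwidth or on which part of $V$ carries the data.

The theorem also has a consequence for kriging. If a random field with covariance $K$ is observed at $X_1,\dots,X_n$, the best linear unbiased estimator of its constant mean has variance $1/\hat c_n$. This variance tends to zero exactly when $V$ is not hypoelliptic, and (2) gives its order.

The next two results assume no algebraic structure.

**Theorem 3.** *Let $\mathcal X$ be any nonempty compact set. If an elliptic polynomial vanishes on $\mathcal X$, then $c_*$ stays bounded as $\epsilon\to\infty$. Otherwise $c_*\to\infty$.*

**Proposition 1.** *Among the smooth embeddings in $\mathbb R^d$ of a closed manifold of positive dimension, those whose image has $c_*<\infty$ for some bandwidth form a meagre set in the $C^\infty$ topology.*

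For question (iii) we work modulo constants, as Klebanov et al. (2020) do. Let $\alpha_i(x)=\int f(z|x)\phi_i(z)\,dz$, and fix $\beta>\frac12$, $c_\phi>1$ and $c_K>0$.

**Assumption 3** (Smoothness in $z$). $\sum_ii^{2\beta}\|\alpha_i\|_P^2\le c_\phi$.

**Assumption 4** (Smoothness in $x$, up to constants). $\alpha_i=a_i+h_i$, with $a_i\in\mathbb R$ and $\sum_i\|h_i\|^2\le c_K$.

Assumption 3 is an integrated form of the Sobolev condition of Izbicki and Lee. Assumption 4 follows from (S) by Parseval's identity. It also holds, on any support, whenever $Z$ and $X$ are independent.

**Theorem 4.** *Let Assumption 2 hold, and let $\mathcal F$ be the class of conditional densities that satisfy Assumptions 3 and 4. Put*
$$J_n=\Big(\frac{\log n}{\log\log n}\Big)^p,\qquad r_n=\Big(\frac{J_n}{n}\Big)^{2\beta/(2\beta+1)}.$$
*Take $I\asymp(n/J_n)^{1/(2\beta+1)}$ and $J=\#\{j:\hat\lambda_j\ge n^{-s}\}$, where $\frac{2\beta}{2\beta+1}<s<1$. Then $L(\hat f_{I,J},f)=O_P(r_n)$ uniformly over $\mathcal F$. Conversely, there is $c>0$ such that for large $n$ every estimator $\tilde f$ has*
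$$\sup_{f\in\mathcal F}\mathbb P\big(L(\tilde f,f)\ge cr_n\big)\ge c.$$
*If $c_K>c_*$, both statements hold with (S) in place of Assumption 4.*

The basis and the coefficients come from the same sample, and no eigengap is assumed. Hypoellipticity plays no role in the rate because, by (3), approximating the constant to polynomial accuracy costs only a logarithmic factor in norm.

## 4 Examples

In the statements about $\hat c_n$, $P$ is any distribution on the given set that satisfies Assumption 2.

**Example 1 (Supports on which (S) can hold).** Ellipsoids lie on zero sets of elliptic polynomials. So does a torus of revolution, whose equation has top-degree part $|x|^4$. Ellipticity is not necessary. The curve $x_1^2+x_2^4=1$ is hypoelliptic, because $\operatorname{Re}(\zeta_1^2+\zeta_2^4)\to\infty$ when $|\zeta|\to\infty$ with $\operatorname{Im}\zeta$ bounded.

**Example 2 (A perturbed circle).** Izbicki and Lee simulate data on a circle, where $c_*<\infty$. For $\eta>0$, consider the smooth closed curve
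$$x_1^2+x_2^2+\eta x_1^2x_2^2=1.$$
Its complexification is $\zeta_2^2=(1-\zeta_1^2)/(1+\eta\zeta_1^2)$, which is irreducible because the right side is not a square. As $\zeta_1\to\infty$ along the real axis, $\zeta_2\to\pm\mathrm i/\sqrt\eta$. Hence no conditional density satisfies (S), and $\hat c_n\asymp\sqrt n$, however small $\eta$ is. The real points of $V$ form a compact set, so real analytic continuation cannot detect this obstruction.

**Example 3 (Full-dimensional data).** Here $D\equiv0$ and $v(R)=R^d$. Thus $\hat c_n\asymp\sqrt n$ in every dimension.

**Example 4 (Hypersurfaces of revolution).** Let $p\ge2$ and $x=(x_1,x')\in\mathbb R\times\mathbb R^p$. Consider the irreducible hypersurface $x_1^a=|x'|^{2b}$, where $a,b$ are coprime and $\theta=a/2b\in[0,1]$. Every real point with $D(x)\le T$ satisfies $\big||x'|-|x_1|^\theta\big|\le C_T$. Every point with $x_1>0$ and $\big||x'|-x_1^\theta\big|\le1$ has $D(x)\le1$. Therefore $v(R)=R^{1+(p-1)\theta}$, and every rational exponent in $[\frac1{2p},\frac12]$ occurs in (2). In $\mathbb R^3$ we obtain:

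| Support is a patch of | Order of $\hat c_n$ |
|---|---|
| an ellipsoid or a torus | $1$ |
| a circular cylinder | $n^{1/4}$ |
| a paraboloid of revolution | $n^{3/8}$ |
| a circular cone or a plane | $n^{1/2}$ |

## 5 Conclusions

For the Gaussian kernel, RKHS smoothness of a conditional density restricts the covariate distribution as well as the density. We have identified the restriction for semialgebraic supports and measured its failure on varieties. The obstruction does not arise for the diffusion basis of Izbicki and Lee, whose leading eigenfunction is constant. Some transcendental supports, such as level sets of Gaussian mixtures, also have $c_*<\infty$ at a given bandwidth. We have not classified them.

## Appendix: Proofs

The positive constants $c,C$ may change from line to line. For the Gaussian kernel we rescale $x$ so that $K(x,x')=e^{-|x-x'|^2/2}$, which does not affect $\kappa$, $\ell$ or hypoellipticity. By Steinwart et al. (2006), $\mathcal H$ then consists of the entire functions that are real on $\mathbb R^d$ and have
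$$\|g\|^2=\pi^{-d}\int_{\mathbb C^d}|g(x+\mathrm iy)|^2e^{-2|y|^2}\,dx\,dy<\infty.\tag{4}$$
It has the orthonormal basis $e_\gamma=e^{-|x|^2/2}x^\gamma/\sqrt{\gamma!}$, and $|g(\zeta)|\le\|g\|e^{|y|^2}$.

Put $w(x)=1/(1+D(x))$. Let $m$ be the sum of the degrees of the irreducible components of $V$.

### A.1 Existence of a Conditional Density

We first construct an entire function that equals one on $V$ and decays away from it. The construction is in the spirit of a parametrix. The first lemma is a pointwise variant of a theorem of Lech (1958).

**Lemma 1.** *For each $t\in\mathbb R^d$ there is a polynomial $Q_t$ that vanishes on $V$ and satisfies*
$$|1-Q_t(\zeta)|\le Cw(t)(1+|\zeta-t|)^m\qquad(\zeta\in\mathbb C^d),$$
*where $C$ depends only on $d$ and $m$.*

*Proof.* If $D(t)<1$, take $Q_t=0$. Otherwise translate so that $t=0$.

Let $W$ be an irreducible variety of dimension at most $d-2$ and degree $m'\le m$, at distance $r>0$ from the origin. The closure of its image in projective space $\mathbb P^{d-1}$ is a proper subvariety of degree at most $m'$. So some nonzero homogeneous polynomial $H$ of degree at most $m'$ vanishes on $W$. Let $u$ maximize $|H|$ on the complex unit sphere. By equivalence of norms on polynomials of bounded degree, $H$ has no zero within distance $c(d,m)$ of $u$. Hence, for $\zeta\in W$,
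$$\operatorname{dist}(\zeta,\mathbb Cu)=|\zeta|\operatorname{dist}(u,\mathbb C\zeta)\ge cr.$$
The closure of $W+\mathbb Cu$ is therefore at distance at least $cr$ from the origin. It is an irreducible variety of degree at most $m'$. Its dimension is $\dim W+1$, since $H(u)\ne0$ prevents $W$ from containing a line in direction $u$.

Iterating, we enclose each component of $V$ in a hypersurface of no larger degree. The product of their equations is a polynomial $Q_0$ of degree at most $m$ with no zero in $\{|\zeta|<cD(0)\}$. Normalize $Q_0(0)=1$. Factoring $s\mapsto Q_0(s\zeta)$ gives
$$|1-Q_0(\zeta)|\le\Big(1+\frac{|\zeta|}{cD(0)}\Big)^m-1,$$
which implies the claim because $D(0)\ge1$. □

**Lemma 2.** *For each integer $A\ge1$ and each $\tau\in(0,1]$ there is an entire function $g$, real on $\mathbb R^d$, such that*
$$g=1\text{ on }V,\qquad|g(x+\mathrm iy)|\le Ce^{\tau|y|}w(x)^A.$$
*The constant depends only on $d,m,A,\tau$.*

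*Proof.* Let $\chi$ be smooth and supported in $\{|\xi|<\tau\}$, with $\chi(0)=1$. Put $\rho(\zeta)=(2\pi)^{-d}\int\chi(\xi)e^{\mathrm i\xi\cdot\zeta}d\xi$. Then $|\rho(\zeta)|\le C_N(1+|\zeta|)^{-N}e^{\tau|y|}$ for every $N$, and Poisson summation gives $\sum_{t\in\mathbb Z^d}\rho(\zeta-t)=1$. Define
$$g(\zeta)=\sum_{t\in\mathbb Z^d}\rho(\zeta-t)\big(1-Q_t(\zeta)\big)^A.$$
By Lemma 1 the series converges locally uniformly and equals one on $V$. The bound follows from Lemma 1 and $w(t)\le(1+|x-t|)w(x)$, on taking $N>(m+1)A+d$. Since $V$ is invariant under conjugation, we may replace $g(\zeta)$ by $\frac12\big(g(\zeta)+\overline{g(\bar\zeta)}\big)$. □

**Proof of Theorem 1.** Sec. 2 shows that (a) and (b) are equivalent, and clearly (c) implies (b). The elements of $\mathcal H$ are the real functions $\int e^{\mathrm i\xi\cdot x}u(\xi)\sigma(\xi)\,d\xi$ with $u\in L^2(\sigma)$.

*(d) implies (c).* The function $R\mapsto\min_{|x|=R}D(x)$ is semialgebraic and tends to infinity. Hence $w(x)\le C(1+|x|)^{-a}$ for some $a>0$. Given a real polynomial $q$, take $g$ from Lemma 2 with $A$ so large that
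$$|(qg)(x+\mathrm iy)|\le Ce^{2\tau|y|}(1+|x|)^{-d}.$$
By the Paley–Wiener–Schwartz theorem, the Fourier transform of $qg$ is an $L^2$ function supported in $\{|\xi|\le2\tau\}$. For small $\tau$, $\sigma$ is bounded below there, so $qg\in\mathcal H$. Finally, $qg=q$ on $\mathcal X$.

*(b) implies (d).* We move the continuation argument for sets with interior (see Karvonen, 2026) into the complex domain. Let $g\in\mathcal H$ equal one on $\mathcal X$. The exponential moments make $g$ entire, and they make $\{e^{-\xi\cdot y}u\sigma:|y|\le T\}$ a compact subset of $L^1$. By the Riemann–Lebesgue lemma,
$$\sup_{|y|\le T}|g(x+\mathrm iy)|\to0\quad\text{as }|x|\to\infty,\quad\text{for every }T.\tag{5}$$
It therefore suffices to show that $g=1$ on each irreducible component $V'$ of $V$.

Let $p'=\dim V'$. The semialgebraic set $\mathcal X\cap V'$ is Zariski dense in $V'$, so it has dimension $p'$ (Bochnak et al., 1998, Sec. 2.8). It thus contains a nonempty open subset of the nonsingular real points of $V'$. In a suitable holomorphic chart, this is an open subset of $\mathbb R^{p'}\subset\mathbb C^{p'}$. So $g=1$ on an open subset of the nonsingular part of $V'$, which is connected and dense. Hence $g=1$ on $V'$. □

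### A.2 Growth of the Required Norm

Assumption 2 is in force in this section.

**Lemma 3.** *There are $\kappa,\ell$ and an integer $A\ge1$ such that, for every large $T$,*
$$N_T(R)\asymp\int_{|x|\le R}w^A\,dx\asymp v(R).$$
*Moreover, $v\equiv1$ if $V$ is hypoelliptic, and $R\lesssim v(R)\lesssim R^p$ otherwise.*

*Proof.* Apply the rectilinearization theorem (Cluckers and Miller, 2013, Theorem 1.5) to the semialgebraic functions $1+|x|$ and $1+D(x)$. It divides $\mathbb R^d$, up to a null set, into finitely many diffeomorphic images of sets $B\times(0,1)^r$, with $B$ open and bounded. On each piece, the two functions and the Jacobian are within constant factors of monomials with rational exponents in the last $r$ variables.

Write these variables as $e^{-s_j}$ and integrate over $B$. Then, for rational vectors $a,b,u$,
$$1+|x|\asymp e^{a\cdot s},\qquad1+D(x)\asymp e^{b\cdot s},\qquad dx\asymp e^{u\cdot s}ds,\qquad s\in(0,\infty)^r.$$
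Here $a,b\ge0$. Also $a_j=0$ implies $u_j<0$, because balls have finite volume. Let $S=\{j:a_j>0,\ b_j=0\}$. Choose $A$ so that $u_j-Ab_j<0$ for all $j\notin S$, on all pieces. Put
$$F(R)=\int_{s\in(0,\infty)^S,\ \sum_Sa_js_j\le\log R}\exp\Big(\sum_Su_js_j\Big)ds,$$
with $F=1$ if $S$ is empty.

Integrating out the variables outside $S$ shows that the piece contributes at most $CF(CR)$ to $\int_{|x|\le R}w^A$. Restricting those variables to $(0,1)$ shows that it contributes at least $cF(cR)$ to $N_T(R)$, once $T$ is large. As a function of $\log R$, $F$ is a convolution of exponentials with rates $0$ and $u_j/a_j$, $j\in S$. It is therefore of order $R^{\kappa'}(\log R)^{\ell'}$, where $\kappa'$ is the largest rate. Let $v$ be the largest of these orders over the pieces. The first claim follows, since $N_T(R)\le(1+T)^A\int_{|x|\le R}w^A$.

If $V$ is hypoelliptic, $N_T$ is bounded. If not, some semialgebraic set $\{D\le T\}$ is unbounded and so meets every large sphere. Then $N_{T+1}(R)\ge cR$.

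For the upper bound, take a maximal $(2T+2)$-separated subset of $\{|x|\le R,\ D(x)\le T\}$. It yields at least $cN_T(R)$ disjoint unit balls centered on $V$, all in the box $|\operatorname{Re}\zeta_j|\le R+T+1$, $|\operatorname{Im}\zeta_j|\le T+1$. By Lelong's inequality, $V$ has $2p$-dimensional volume at least $c$ in each ball. By Wirtinger's formula, its volume in the box is the sum of the volumes of its projections to the coordinate $p$-planes, counted with multiplicity. The multiplicity is at most $m$ almost everywhere, so this volume is $O(R^p)$. □

Next we cut off the function from Lemma 2.

**Lemma 4.** *For large $k$ there is $g_k\in\mathcal H$ with $\sup_{\mathcal X}|g_k-1|\le(C/k)^k$ and $\|g_k\|^2\le Cv(\sqrt k)$.*

*Proof.* Take $g$ from Lemma 2, with $\tau=1$ and $A$ from Lemma 3. Put $g_k=g\theta_k$, where
$$\theta_k(\zeta)=e^{-\zeta\cdot\zeta/4}\sum_{j\le k}\frac{(\zeta\cdot\zeta/4)^j}{j!},\qquad\zeta\cdot\zeta=\sum_l\zeta_l^2.$$
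On $\mathcal X$ we have $1-g_k(x)=\mathbb P\big(\mathrm{Poisson}(|x|^2/4)>k\big)\le(C/k)^k$. For complex $\zeta$, Chernoff's bound gives
$$|\theta_k(\zeta)|\le e^{|y|^2/2}\,\mathbb P\big(\mathrm{Poisson}(|\zeta|^2/4)\le k\big)\le e^{|y|^2/2}\min\big(1,2^ke^{-|x|^2/8}\big).$$
By (4), $\|g_k\|^2\le C\int w^{2A}\min(1,4^ke^{-|x|^2/4})\,dx$. The region $|x|\le4\sqrt k$ contributes $O(v(\sqrt k))$ by Lemma 3. The rest contributes $O(1)$. □

For the lower bounds we need to control polynomials on $V$ by their values on part of $\mathcal X$. Choose $p$ coordinates that form a chart of $V$ near some point of $\mathcal X$. Let $U_k\subset\mathcal H$ consist of the functions $e^{-|x|^2/2}q$, where $q$ is a real polynomial of degree at most $k$ in these coordinates. Then $\dim U_k=\binom{k+p}p$.

**Lemma 5.** *Let $k\ge1$, and let $E\subset\mathcal X$ have $P(E)>0$. For every real polynomial $q$ on $\mathbb R^d$ of degree at most $k$, and every $h\in U_k$,*
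$$|q(\zeta)|\le\big[C(1+|\zeta|)P(E)^{-C}\big]^k\sup_E|q|\qquad(\zeta\in V),\tag{6}$$
$$\|h\|\le\big[CkP(E)^{-C}\big]^k\sup_E|h|.\tag{7}$$

*Proof.* We use two published inequalities.

- If $B$ is a compact nonpluripolar subset of an irreducible algebraic variety $V$, then $|q(\zeta)|\le[C_B(1+|\zeta|)]^k\sup_B|q|$ on $V$ (Sadullaev, 1983).
- Let $B$ be the real unit ball in $\mathbb C^p$. Let $F$ be holomorphic on the complex ball of radius 3 and bounded there by $M\sup_B|F|$, with $M\ge2$. Then $\sup_B|F|\le(C/\operatorname{vol}E')^{C\log M}\sup_{E'}|F|$ for every $E'\subset B$ of positive measure (Brudnyi, 1999).

Cover $\mathcal X$ by the real unit balls of finitely many bounded holomorphic charts of radius 3 that preserve real points. In one chart, $E$ occupies volume at least $cP(E)$, since $P$ has a bounded density. A real ball is nonpluripolar, so the first inequality allows $M=C^k$ in the second. Together they give (6).

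Now let $h=e^{-|x|^2/2}q\in U_k$. A bounded part of $V$ projects onto a set containing a polydisc in the chosen coordinates. By Cauchy's estimates and (6), the coefficient vector of $q$ has norm at most $[CP(E)^{-C}]^k\sup_E|q|$. Since $\|h\|^2=\sum_\gamma\gamma!\,q_\gamma^2$, we obtain (7). □

Fix $R_0\ge1$ with $\mathcal X\subset\{|x|\le R_0\}$, and put $\delta_k=(7R_0/\sqrt k)^k$. Suppose $\|g\|\le2^k$. Then $|g-1|\le7^k$ on $\{|\zeta|\le\sqrt k\}$. By Cauchy's estimates, the Taylor polynomial $q$ of $g-1$ of degree $k$ at the origin satisfies
$$|g(\zeta)-1-q(\zeta)|\le\big(7|\zeta|/\sqrt k\big)^k\qquad(|\zeta|\le\sqrt k/2).\tag{8}$$

**Lemma 6.** *For large $k$, every $g\in\mathcal H$ with $P(|g-1|\le2\delta_k)\ge\frac12$ satisfies $\|g\|^2\ge cv(\sqrt k)$.*

*Proof.* We may assume $\|g\|\le2^k$. By (8), $|q|\le3\delta_k$ on a set of probability at least $\frac12$. Then (6) gives $|q(\zeta)|\le[C(1+|\zeta|)/\sqrt k]^k$ on $V$. Using (8) again, we find $c_0>0$ such that $|g|\ge\frac12$ on $V\cap\{|\zeta|\le2c_0\sqrt k\}$.

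Fix a large $T$. If $|x|\le c_0\sqrt k$ and $D(x)\le T$, a point of that set lies within distance $T$ of $x$. By subharmonicity, $|g|^2$ has integral at least $c$ over the complex ball of radius $T+1$ about $x$. Integrate over all such $x$. The balls lie in $\{|y|\le T+1\}$, and each $\zeta$ is covered for a set of $x$ of bounded volume. Hence (4) gives $\|g\|^2\ge cN_T(c_0\sqrt k)$, and Lemma 3 applies. □

**Proof of Theorem 2.** Lemma 3 gives the statements about $v$. Lemma 4, Lemma 6 and Chebyshev's inequality give (3), with $k$ of order $\log(1/\delta)/\log\log(1/\delta)$ in both directions. It remains to prove (2).

*Lower bound.* Let $k=\lfloor c_1n^{1/p}\rfloor$. The polynomials of degree at most $2k$ span a space of dimension at most $Ck^p$ on $V$. So the sets $\{x\in\mathcal X:q(x)^2\le\delta_k^2\}$, $\deg q\le k$, have VC dimension at most $N=Ck^p$. The probability that one of them contains the whole sample and has $P$-measure below $\frac12$ is at most $2(2en/N)^N2^{-n/4}$ (Blumer et al., 1989). For small $c_1$ this is summable in $n$, so almost surely no such set exists for large $n$.

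Let $g$ be the interpolant with $\|g\|^2=\hat c_n$. We may assume $\|g\|\le2^k$. By (8), $|q|\le\delta_k$ at every sample point. Hence $P(|q|\le\delta_k)\ge\frac12$, and so $P(|g-1|\le2\delta_k)\ge\frac12$. Now apply Lemma 6.

*Upper bound.* Choose $k_0\asymp n^{1/p}$ with $\dim U_{k_0}\ge n$. For each $i\le n$, pick $h_i\in U_{k_0}$ of norm one that vanishes at all $X_j$ with $j\ne i$, as a measurable function of those points. By (7), for a large constant $C_1$, the set $\{|h_i|\le n^{-C_1k_0}\}$ has $P$-measure below $n^{-3}$. Since $X_i$ is independent of $h_i$, the Borel–Cantelli lemma shows that almost surely, for large $n$, $|h_i(X_i)|>n^{-C_1k_0}$ for all $i$. The function
$$g_k+\sum_{i\le n}\big(1-g_k(X_i)\big)\frac{h_i}{h_i(X_i)}$$
equals one on the sample. The sum has norm at most $n^{1+C_1k_0}(C/k)^k$, which tends to zero if $k$ is a large fixed multiple of $k_0$. Lemma 4 completes the proof. □

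### A.3 Arbitrary Supports

**Proof of Theorem 3.** Put $\eta=(2\epsilon)^{-1/2}$. The value of $c_*$ at bandwidth $\epsilon$ is its value for the standard kernel on $\eta\mathcal X$.

Suppose an elliptic polynomial vanishes on $\mathcal X$. Then $\operatorname{dist}(x,\eta V)=\eta D(x/\eta)\ge c|x|-C$ for all $\eta\le1$. Apply Lemma 2 to $\eta V$ with $A=d$ and $\tau=1$. The constant there does not depend on $\eta$, so (4) bounds $c_*$ uniformly.

For the converse we use the flat-limit device of de Boor and Ron (1990). Suppose that $g_\eta=1$ on $\eta\mathcal X$ and $\|g_\eta\|\le C$ along a sequence $\eta\to0$. A subsequence converges weakly, and locally uniformly on $\mathbb C^d$, to some $g\in\mathcal H$. Let $q_{\eta,j}$ and $q_j$ be the homogeneous parts of degree $j$ of $g_\eta-1$ and $g-1$. Dividing the identity $g_\eta(\eta x)-1=0$ by $\eta^j$ and using Cauchy's estimates gives
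$$q_{\eta,j}+\sum_{l<j}\eta^{l-j}q_{\eta,l}=O(\eta)\quad\text{uniformly on }\mathcal X.$$
Polynomials of degree below $j$ form a finite-dimensional, hence closed, subspace of $C(\mathcal X)$. Therefore $q_0=0$, and each $q_j$ with $j\ge1$ agrees on $\mathcal X$ with a real polynomial $\tilde q_j$ of degree below $j$.

By (5), $g-1$ does not vanish identically on any real ray. So at each point of the unit sphere some $q_j$ is nonzero. By compactness, $q_1,\dots,q_M$ have no common zero on the sphere for some $M$. The polynomial $\sum_{j=1}^M(q_j-\tilde q_j)^{2M!/j}$ is then elliptic and vanishes on $\mathcal X$. □

**Proof of Proposition 1.** Fix $\epsilon$ and an integer $N$. By (1), the embeddings with $c_*\le N$ form a closed set. Any embedding can be approximated in $C^r$, for any $r$, by one that equals its Taylor polynomial near a point of a chart. The new image contains an arc of a nonconstant polynomial curve. An entire function equal to one on this arc equals one on the whole unbounded curve, which (5) forbids. So the closed set has empty interior. Gaussian RKHSs increase as $\epsilon$ decreases, so countably many pairs $(\epsilon,N)$ suffice. □

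### A.4 Bounds for the Spectral Series Estimator

The upper bound follows the usual analysis of spectral regularization (Caponnetto and De Vito, 2007; Dicker et al., 2017), with the dimension count on varieties of Altschuler and Parrilo (2023). Lemma 4 handles the constants.

**Proof of Theorem 4.** *Upper bound.* Let $\Sigma$ and $\hat\Sigma$ be the operators on $\mathcal H$ with quadratic forms $\|\cdot\|_P^2$ and $\|\cdot\|_n^2$. Let $\lambda_j$ be the eigenvalues of $\Sigma$. Put $\lambda=n^{-s}$, $\mathcal N=\sum_j\lambda_j/(\lambda_j+\lambda)$ and $k=\lceil2\log n/\log\log n\rceil$.

On $\mathcal X$, the functions $e_\gamma$ with $|\gamma|\le k$ span at most $Ck^p$ dimensions, and $\sum_{|\gamma|>k}e_\gamma^2\le(C/k)^k\le\lambda$. Hence $\mathcal N\le CJ_n$. Since $K(x,x)=1$,
$$\mathbb E\big\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\big\|_{\rm HS}^2\le\frac{\mathcal N}{n\lambda}\to0.$$
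So, with probability tending to one, $\frac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\frac32(\Sigma+\lambda)$. We condition on covariates for which this holds. Then $J\le4\mathcal N$, and $\|h\|_P^2\le2\|h\|_n^2+2\lambda\|h\|^2$ on $\mathcal H$. In particular $\|h\|_P\le2\|h\|_n$ on the span of $\hat\psi_1,\dots,\hat\psi_J$.

Let $\hat\Pi u=\sum_{j\le J}\langle u,\hat\psi_j\rangle_n\hat\psi_j$. On $\mathcal H$ this is the spectral projection of $\hat\Sigma$ for $[\lambda,\infty)$. For $h\in\mathcal H$ and bounded $u$ we thus have
$$\|h-\hat\Pi h\|_P^2\le4\lambda\|h\|^2,\qquad\|u-\hat\Pi u\|_P\le3\sup_{\mathcal X}|u|.$$
Write $\alpha_i=(h_i+a_ig_k)+a_i(1-g_k)$, and note that $\sum_ia_i^2\le2c_\phi+2c_K$. Lemmas 3 and 4 give
$$\sum_i\|\alpha_i-\hat\Pi\alpha_i\|_P^2\le C\lambda k^{p/2}=o(r_n).$$
Given the covariates, $\hat\beta_{i,j}$ has mean $\langle\alpha_i,\hat\psi_j\rangle_n$ and variance at most $2/n$. The conditional expected loss is therefore at most $8IJ/n+o(r_n)+c_\phi I^{-2\beta}=O(r_n)$.

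*Lower bound.* Fix $0<b<\frac12-\frac1{2\beta+1}$, and now put $k=\lfloor b\log n/\log\log n\rfloor$. Applying (7) with $E=\{|h|\le2\|h\|_P\}$ gives $\sup_{\mathcal X}|h|\le\|h\|\le n^b\|h\|_P$ on $U_k$ for large $n$. Let $u_1,\dots,u_M$ be an $L^2(P)$-orthonormal basis of $U_k$, so that $M\asymp J_n$. For signs $\omega_{ij}$ and a small constant $\eta$, set
$$f_\omega(z|x)=1+\frac\eta{\sqrt n}\sum_{i=2}^{I+1}\sum_{j=1}^M\omega_{ij}\phi_i(z)u_j(x).$$
The perturbation is uniformly $O(IMn^{b-1/2})=o(1)$, so $f_\omega$ is a conditional density with $f_\omega\ge\frac12$. Assumption 3 holds for small $\eta$, since $I^{2\beta+1}M=O(n)$. Also $\sum_{i\ge2}\|\alpha_i\|^2=o(1)$. Thus Assumption 4 holds, and so does (S) if $c_K>c_*$.

Flipping one sign changes the law of the sample by at most $8\eta^2$ in Kullback–Leibler divergence. By Assouad's lemma, for any estimator there is an $\omega$ under which the expected fraction of its $IM$ coefficients with the wrong sign is bounded below. Since this fraction is at most one, it exceeds a positive constant with probability bounded below. Each wrong sign adds at least $\eta^2/n$ to the loss, and $IM/n\asymp r_n$. □
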